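\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\newcommand{\B}{\mathbf B}
\newcommand{\Bs}{\mathbf B^\star}
\newcommand{\h}{\mathbf h}
\newcommand{\Q}{\mathbf Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{The Computational Breakdown Point of\\ Byzantine-Robust Federated Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

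\begin{abstract}
We consider $n$ clients that learn a shared nonlinear representation with personal linear heads, while up to $f$ of them are adversarial. The existing guarantee requires $f/n$ to be small in terms of the condition number $K$ of the honest-average loss, and it was left open whether more data can remove this restriction. We show that the restriction is computational: its price is a running time exponential in $N\asymp K\log\frac{n}{n-f}$. For every $f<n$, we give a gradient protocol that runs in time $\exp(\widetilde O(N))$ times a polynomial. From a warm start, it gives every honest client the parametric rate of the pooled honest data, up to logarithms and a polynomial in $K$ and $n/(n-f)$. Conversely, if learning parity with noise requires nearly exponential time, every learner with such a guarantee needs time $\exp(N^{1-o(1)})$. This holds for arbitrary personalized predictors, after any polynomial sample burn-in, and already for linear representations with Gaussian data. With $p$ representation parameters and any fixed fraction of adversaries, the boundary of polynomial-time learning is therefore at $K=(\log p)^{1\pm o(1)}$.
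\end{abstract}

\section{Introduction}

Federated learning (FL) lets clients with little data learn from one another, but some of them may be adversarial, or \emph{Byzantine}. If all clients must share one model, differences among the honest clients leave an error floor \cite{KHJ22} and lower the fraction of adversaries that can be tolerated \cite{AGG23}. Personalization is a natural remedy \cite{MIGH23}. Toso, Anderson, Pinot and Gupta \cite{TAPG26} analyze it for a shared nonlinear representation with $p$ parameters and personal heads with $rq$ parameters. They show that the floor disappears when the representation gradients are robustly aggregated.

Two limitations remain. First, the robustness coefficient of their aggregator, which is of order $f/n$, must be $O(1/K^2)$, where $K$ is the condition number of the representation problem. They ask whether a restriction on this coefficient is fundamental or can be traded for a sample burn-in, as it can when the clients have a common design \cite{TAGP26}. Second, with $\tau$ samples per batch and noise level $\sigma$, their prediction error contains the term $\sigma^2p/\tau$. This is the parametric cost of learning the representation alone. Both limitations lead to one question: \emph{when each client may keep its own model, how many adversaries can be tolerated without losing the benefit of collaboration?}

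We show that any number can be tolerated, and we determine how much computation this takes.

\medskip\noindent\textbf{Informal main result.} Let $\cH$ be the honest set, let $\alpha=1-f/n$, and let $N\asymp K\log(1/\alpha)$. Under regularity conditions and from a warm start, the protocol of Theorem~\ref{thm:upper} gives every honest client
\[
\text{prediction error}\ \le\ \widetilde O\Big(\frac{K^5}{\alpha}\Big)\Big(\underbrace{\frac{\sigma^2p}{|\cH|\tau}}_{\text{shared representation}}+\underbrace{\frac{\sigma^2rq}{\tau}}_{\text{personal head}}\Big)
\qquad\text{in time}\qquad e^{\widetilde O(N)}\cdot\poly .
\]
Under the hardness of learning parity with noise (LPN), Theorem~\ref{thm:lower} shows that time $\exp(N^{1-o(1)})$ is necessary. This remains true if the factor $K^5$ is relaxed to $\exp(N^{0.99})$.

\medskip\noindent\textbf{Contributions.}

\smallskip\noindent$\bullet$ We give a protocol for any $f<n$, including an adversarial majority. It needs curvature only on average over the honest clients. Apart from logarithms, its batch size depends on $p$ only through $p/|\cH|$. The exponent of its running time does not depend on $p$ (Theorem~\ref{thm:upper}).

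\smallskip\noindent$\bullet$ We prove a nearly matching lower bound under LPN. For nonlinear representations, faster learners face an error floor that no polynomial amount of data removes. For linear representations with Gaussian data, they lose a factor of $\exp((\log p)^{1-\gamma})$ in the rate, for any fixed $\gamma>0$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}).

\smallskip\noindent$\bullet$ These results answer the question of \cite{TAPG26}. A burn-in can replace the restriction on $f/n$ statistically, provided that clients may choose different representations. Under LPN, it cannot do so in polynomial time.

\medskip\noindent\textbf{Notation.} We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$; for a random vector we take the supremum over unit marginals. The $L^2$ norm and inner product under the distribution of client $i$ are $\|\cdot\|_i$ and $\ip{\cdot,\cdot}_i$. The letters $C,c$ denote positive constants that depend only on the constant $A$ of Assumption~\ref{as:reg} and may change from line to line.

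\section{Problem Formulation}

\subsection{Adversarially Robust FL}

A server communicates with $n$ clients. A fixed, unknown set $\cH$ of at least $n-f\ge1$ clients is honest. We write
\[
\alpha:=1-\frac fn,\qquad \kappa:=\frac{f}{n-f}.
\]
For small $f/n$, the ratio $\kappa$ has the order of the robustness coefficient in \cite{TAPG26}. As in that work, honest client $i$ draws two fresh batches of $\tau$ i.i.d.\ samples from a distribution $\mathsf D_i$ in each round, independently of the other clients. The adversarial clients may collude and send arbitrary messages. They know the true parameters, the whole history and the current honest batches. They do not know future batches or random choices that the server has not yet made.

\subsection{Nonlinear Representation Learning and Personalization}

Under $\mathsf D_i$, a sample satisfies
\[
Y=\h_i^\star\phi_{\Bs}(X)+V .
\]
Here $\phi_\B(X)\in\R^r$ is continuously differentiable in $\B\in\R^p$, with Jacobian $J_\B(X)$, and $\h_i^\star\in\R^{q\times r}$ is the client's head. The analysis is local, as in \cite{TAPG26}: we know a ball $\cN:=\{\B:\|\B-\B^{(0)}\|\le\rho\}$ that contains $\Bs$.

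\medskip\noindent\textbf{Goal.} Each honest client should output a predictor $F_i$ with small prediction error
\[
\cE_i:=\|F_i-\h_i^\star\phi_{\Bs}\|_i^2 .
\]
The clients are not required to end with the same representation.

\subsection{Assumptions}

\begin{assumption}[Noise]\label{as:noise}
For all $u\in\R^q$, $\E[e^{\ip{u,V}}\mid X]\le e^{\sigma^2\|u\|^2/2}$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
There are $A\ge1$ and $\varsigma\ge0$ such that, for all $i\in\cH$, $\B\in\cN$ and unit vectors $u\in\R^p$:
\begin{itemize}
\item[(i)] $\|\h_i^\star\|\le A$, $\ \|\phi_\B(X)\|_{\psi_2}\le A$, and $\E[\phi_\B\phi_\B^\top]\succeq I/A$;
\item[(ii)] $\big\|\,\|J_\B(X)u\|\,\big\|_{\psi_2}\le A$ and $\|(J_\B-J_{\Bs})u\|_i\le A\|\B-\Bs\|$;
\item[(iii)] every function $e=\h\phi_\B-\h_i^\star\phi_{\Bs}$ satisfies $\E\|e(X)\|^4\le A\|e\|_i^2(\|e\|_i^2+\varsigma^2)$.
\end{itemize}
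\end{assumption}

The curvature that client $i$ retains after refitting its head is the positive semidefinite matrix $\Q_i$ defined by
\[
\Delta^\top\Q_i\Delta:=\min_{\mathbf u\in\R^{q\times r}}\|\h_i^\star J_{\Bs}\Delta+\mathbf u\phi_{\Bs}\|_i^2 .
\]

\begin{assumption}[Average curvature]\label{as:curv}
For known $L\ge1/A$ and $\mu>0$, we have $\Q_i\preceq LI$ for all $i\in\cH$ and $\frac1{|\cH|}\sum_{i\in\cH}\Q_i\succeq\mu I$. We set $K:=L/\mu$.
\end{assumption}

Each $\Q_i$ may be singular, so no single client needs to be able to identify $\Bs$. The hypotheses of \cite{TAPG26} imply ours, with $\varsigma=\rho$ and with $\mu$ equal to $7/8$ of their diversity constant $\mu_3$ (Appendix~\ref{app:prelim}). For linear representations of Gaussian covariates, (iii) holds with $\varsigma=0$.

\section{Theoretical Guarantees}

Fix a target accuracy $\varepsilon\in(0,\rho/2]$ and a failure probability $\delta\in(0,1)$. For a large absolute constant $C_0$, the number of stages, the committee size and the number of committees are
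\[
S:=\lceil\log_2(\rho/\varepsilon)\rceil,\qquad
k:=\big\lceil C_0K\log\big(2KS\log(e/\alpha)\big)\big\rceil,\qquad
M:=\lceil10S\alpha^{-k}\rceil .
\]
We also set $\eta:=1/(200S^2k)$, $d:=\lceil11/(\alpha\eta^2)\rceil$, and
\[
\rho_j:=2^{-j}\rho,\qquad b_j:=\frac{\rho_j}{80S\log(10SM)},\qquad
R_{j,t}:=\max\Big\{4S\rho_j\big(1-\tfrac1{4K}\big)^{t/2},\,b_j\Big\}.
\]

\noindent\textbf{Queries.} To query a point $\B$ with radius $R$, the server broadcasts $\B$. Each honest client fits a least-squares head $\widehat\h_i$ on its first batch. On its second batch it computes and sends
\[
g_i:=\frac1{L\tau}\sum_{(X,Y)}J_\B(X)^\top\widehat\h_i^\top\big(\widehat\h_i\phi_\B(X)-Y\big).
\]
Let $\|\cdot\|_{(d)}$ be the sum of the $d$ largest eigenvalues. The server minimizes the convex function
\begin{equation}\label{eq:kyfan}
\Psi(w):=\Big\|\sum_{i=1}^nw_ig_ig_i^\top\Big\|_{(d)}+10R^2\sum_{i=1}^n(1-w_i),\qquad w\in[0,1]^n,
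\end{equation}
to additive accuracy $2\eta R^2$. Let $P$ project onto the top $d$ eigenvectors of $\sum_iw_ig_ig_i^\top$. If $d\ge p$, the server simply takes $P=I$. The \emph{proposal} of client $i$ is $\B_i^+:=\operatorname{proj}_\cN(\B-\frac12Pg_i)$.

\medskip\noindent\textbf{Search.} The server grows a tree in which each node $v$ has a location $\B_v\in\cN$. The root has depth $0$ and location $\B^{(0)}$. Stage $s=0,\dots,S-1$ has three steps.
\begin{enumerate}
\item \emph{Walk.} For every node $v$ and every committee $\omega\in[M]$, start a walk at $\B_v$. In round $t=0,\dots,k-1$, query the position of each walk with radius $R_{j,t}$, where $j$ is the depth of its starting node. After all messages have arrived, draw one uniformly random client for each $\omega$, independently. Move every walk of $\omega$ to that client's proposal for it. Call the endpoints $\B(v,\omega)$.
\item \emph{Branch.} Give each node $v$ of depth $s$ one child at each of the $M$ points $\B(v,\omega)$. Each new child $u$ receives an independent exponential variable $\zeta_u$ of mean $20Sb_s$, which it keeps in later stages.
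\item \emph{Prune.} Route each $\omega$ from the root to depth $s+1$. At a node $v$, it moves to the child $u$ that minimizes $\|\B(v,\omega)-\B_u\|-\zeta_u$. Delete the nodes that lie on no route.
\end{enumerate}

\noindent\textbf{Selection.} The server runs $\lceil\log_2(2/\delta)\rceil$ searches in sequence and broadcasts the locations of their final leaves. Each client fits a head to every candidate on one fresh batch. It keeps the predictor with the smallest squared loss on a second batch.

\medskip
With $\ell:=\log(3nprqSk/\delta)$, our conditions on the warm start and the batch size are
\begin{equation}\label{eq:burn}
\rho\le c\mu,\qquad
\tau\ge\frac{Ck^5S^8\ell^4}{\alpha}\Big(rq+\frac p{|\cH|}\Big)\Big(1+\frac{\sigma^2+\varsigma^2}{\varepsilon^2}\Big).
\end{equation}

\begin{lemma}[Honest Step]\label{lem:step}
Suppose Assumptions~\ref{as:noise}--\ref{as:curv} and \eqref{eq:burn} hold. Let $\B\in\cN$ and $R\ge\max\{\|\B-\Bs\|,b_{S-1}\}$ be fixed before a round. With probability at least $1-\eta$ over the honest batches, for all adversarial messages,
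\[
\frac1{|\cH|}\sum_{i\in\cH}\|\B_i^+-\Bs\|^2\le\Big(1-\frac1{4K}\Big)\|\B-\Bs\|^2+8\eta R^2 .
\]
\end{lemma}

\noindent\textbf{Discussion:} When $\tau\ll p$, a single gradient is mostly noise. The projection $P$ removes most of this noise and nearly preserves the honest mean. It does so without identifying the adversaries, which may be impossible. The proof is in Appendix~\ref{app:conv}.

\begin{theorem}[Prediction Error Bound]\label{thm:upper}
Let $0\le f<n$, and suppose Assumptions~\ref{as:noise}--\ref{as:curv} and \eqref{eq:burn} hold. With probability at least $1-\delta$,
\[
\max_{i\in\cH}\cE_i\le C\varepsilon^2 .
\]
The protocol uses $O(Sk\log(2/\delta))$ rounds. Each round has at most
\[
SM^2=O(S^3)\cdot\Big(\frac n{n-f}\Big)^{O(K\log(2KS\log(e/\alpha)))}
\]
queries. Each query takes polynomial time, given evaluations of $\phi_\B$ and $J_\B$.
\end{theorem}

\noindent\textbf{Discussion:} A committee is entirely honest with probability at least $\alpha^k$, and it then moves a given starting point much closer to $\Bs$. The difficulty is to repeat this over $S$ scales. Needing a new honest committee at every scale costs $\alpha^{-kS}$. Reusing one committee requires it to have curvature in every direction, which can take order $K\log p$ members. The tree avoids both costs. Each committee retraces a path from the root and supports a single leaf, so each level keeps at most $M$ nodes, and one honest committee keeps the correct path alive. If $\kappa k\le1$, then $M=O(S)$. The proof is in Appendix~\ref{app:select}.

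\section{Computational Lower Bound}

An LPN sample in dimension $N$ is a pair $(a,y)$ with $a$ uniform in $\{0,1\}^N$. In the \emph{planted} case, $y$ is $(-1)^{\ip{a,s}}$ flipped with probability $1/4$, for a uniform secret $s\in\{0,1\}^N$. In the \emph{null} case, $y$ is a uniform sign. The classical algorithm of \cite{BKW03} takes time $2^{O(N/\log N)}$.

\begin{conjecture}[LPN]\label{conj}
A randomized algorithm that distinguishes the two cases with advantage $1/3$ from independent samples needs time $\exp(N^{1-o(1)})$.
\end{conjecture}

A \emph{learner} receives $\B^{(0)}$, the constants in the assumptions, and a dataset of $\bar\tau$ samples from each client. It outputs $n$ arbitrary predictors. Its running time includes one evaluation of each predictor. Every federated protocol yields such a learner, by letting the adversaries follow the protocol on fabricated data. The learner \emph{achieves error $\epsilon$} on a family of instances if, on each of them, $\frac1{|\cH|}\sum_{i\in\cH}\cE_i\le\epsilon$ with probability at least $1/2$.

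Given $K$ and $0<f<n$, define
\begin{equation}\label{eq:N}
G:=\Big\lfloor\frac{K\min\{\kappa,1\}}{192}\Big\rfloor,\qquad w:=\max\{1,\lceil\log_2\kappa\rceil\},\qquad N:=Gw .
\end{equation}
Whenever $G\ge1$, we have $N\asymp K\log(1+\kappa)=K\log(1/\alpha)$.

\begin{theorem}[Reduction from LPN]\label{thm:lower}
Let $N$ be larger than an absolute constant. Let $n-f\ge\max\{K,N\}$, $n\le2^N$ and $\rho\in(0,1]$. There are two families of instances with $r=q=1$ that satisfy Assumptions~\ref{as:noise}--\ref{as:curv} with $L=3$, $\mu=3/K$ and an absolute constant $A$:
\begin{itemize}
\item[(a)] \emph{Nonlinear.} Here $p=N$, $\sigma=\varsigma=\rho^2/(20N^2)$, and $\bar\tau$ is arbitrary. Put $\epsilon:=c\sigma^2$.
\item[(b)] \emph{Linear Gaussian.} Here $\phi_\B(x_0,z)=x_0+\ip{z,\B}$, the covariates and the noise are Gaussian, and $\varsigma=0$. Choose an integer $m$ with $\max\{N,1/\kappa\}\le m\le e^{N/40}$, and let $D:=\lceil6\sqrt{N\log m}\rceil$. The dimension is $p=\sum_{j\le D}\binom Nj$. The values $\sigma>0$ and $\bar\tau\ge m\max\{1,\sigma^2(N^3/\rho)^{2D}\}$ are arbitrary. Put
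\[
\epsilon:=c\,\frac mN\cdot\frac{\sigma^2}{\bar\tau}.
\]
\end{itemize}
If a learner with running time $\mathsf t$ achieves error $\epsilon$ on either family, then LPN in dimension $N$ can be distinguished with advantage $1/3$ in time $\mathsf t\cdot\poly(n,p,\bar\tau,\log(2/\rho))$.
\end{theorem}

\noindent\textbf{Discussion:} Suppose $n,\bar\tau,m,1/\rho\le\exp(N^{1-\gamma})$ for a fixed $\gamma>0$. Then Conjecture~\ref{conj} forces $\mathsf t\ge\exp(N^{1-o(1)})$. In comparison, Theorem~\ref{thm:upper} uses $\exp(O(N\log N))$ queries per round whenever $K,S\le\poly(N)$.

The threshold in (a) does not decrease with $\bar\tau$, so it is an error floor. For $f\le n/2$, this family has bounded covariates, features and Jacobians, as in \cite{TAPG26}. Family (b) shows that the hardness does not depend on a complicated $\phi$. There, a learner who knew $\cH$ could pool the honest data and solve a least-squares problem. The proof is in Appendix~\ref{app:lower}.

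\begin{corollary}[Computational Breakdown Point]\label{cor:threshold}
Fix any rational adversarial fraction $f/n\in(0,1)$ and any $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] If $K\le\log p/\log\log p$ and $\varepsilon\ge1/\poly(p)$, then the protocol of Theorem~\ref{thm:upper} runs in polynomial time. Up to polylogarithmic factors, it uses $(rq+p/|\cH|)(1+(\sigma^2+\varsigma^2)/\varepsilon^2)$ samples per client in total.
\item[(ii)] Assume Conjecture~\ref{conj}. Consider linear Gaussian instances with $r=q=\sigma=1$, $|\cH|\ge p$, $\rho\le c\mu$ and $K\le(\log p)^{1+\gamma}$. No polynomial-time learner achieves error $\exp((\log p)^{1-\gamma})/\bar\tau$ on all of them, even if $\bar\tau$ is required to exceed a polynomial in $n$ and $p$ of its choice.
\end{itemize}
\end{corollary}

\noindent\textbf{Key takeaway:} With personalization, the statistical benefit of collaboration survives any number of adversaries. The computation needed to obtain it is governed by $K\log\frac n{n-f}$.

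\section{Conclusion and Future Work}

We determined the running time of Byzantine-robust representation learning, up to lower-order factors in the exponent. The upper bound is unconditional and local. The lower bound is conditional on Conjecture~\ref{conj} and holds even from a very accurate start.

Two quantitative questions remain. We have not optimized the factor $K^5/\alpha$ in the batch size. Also, for linear representations, we prove a loss of $\exp((\log p)^{1-\gamma})$ for polynomial-time learners, and we do not know whether the true loss is a power of $p$.

\appendix

\section{Appendix Roadmap}

Appendix~\ref{app:related} discusses earlier work and the ideas we borrow. Appendix~\ref{app:prelim} states standard inequalities and compares our assumptions with those of \cite{TAPG26}. Appendix~\ref{app:roadmap} outlines the proofs. The upper bound is proved in Appendices~\ref{app:stat}--\ref{app:select} and the lower bound in Appendix~\ref{app:lower}.

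\section{Related Work}\label{app:related}

\noindent\textbf{Byzantine-robust learning and personalization.} Our model and our question come from \cite{TAPG26}. The burn-in result of \cite{TAGP26} assumes isotropic covariates or a common covariate distribution. Our lower bound uses clients with different designs, so the two results are consistent. The breakdown point of \cite{AGG23} is information-theoretic and concerns a single output model. Christiano \cite{Chr16} and Qiao \cite{Qia18} showed, for expert advice and PAC learning, that personal outputs allow collaboration despite many adversaries. Their algorithms enumerate hypotheses or subsets of users.

\medskip\noindent\textbf{Contaminated tasks and list decoding.} Linear representations with a small fraction of outlier tasks are studied in \cite{TGF25}. For a contaminated minority, \cite{TLA26} removes the dimension factor from the contamination error by filtering gradients. Producing a list and choosing from it with trusted data is the approach of \cite{CSV17}, and \cite{LiD24} maintains a list of models in FL by voting. List-decodable regression from batches has efficient algorithms when the honest batches share one distribution \cite{DJKS23,DKK25}. Theorem~\ref{thm:lower}(b) gives an obstruction when only their average covariance is controlled. The interplay of condition number, corruption rate and sample size for a single distribution is studied in \cite{ABCS26}.

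\medskip\noindent\textbf{Techniques.} Sampling committees until one is clean goes back to RANSAC \cite{FB81}. Our walks are a noisy form of the randomized Kaczmarz method \cite{SV09}. Reweighting to control a sum of top eigenvalues, and isolating a low-dimensional subspace, come from list-decodable mean estimation \cite{CMY20,DKK21}. The exponential shifts are those of \cite{MPX13}. Replacing parity by a low-degree polynomial on typical inputs is the idea behind Daniely's hardness result for halfspaces \cite{Dan16}; see also \cite{AW17,Tie23}. Our conversion of noisy bits to Gaussians follows \cite{MW15,BBH18}. To our knowledge, the new ingredients are the pruned tree and the key clients of Appendix~\ref{app:lower}. The latter make the hard instance have a condition number only linear in the length of the secret.

\section{Technical Preliminaries}\label{app:prelim}

We use the following facts, for $x\ge1$.
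\begin{itemize}
\item[(F1)] We have $\|UU'\|_{\psi_1}\le\|U\|_{\psi_2}\|U'\|_{\psi_2}$. An average of $\tau\ge x$ independent variables with $\psi_1$-norm at most $a$ is within $Ca\sqrt{x/\tau}$ of its mean with probability at least $1-2e^{-x}$ \cite[Ch.~2]{Ver18}.
\item[(F2)] For $\tau\ge r+x$ i.i.d.\ vectors in $\R^r$ with $\psi_2$-norm at most $A$, the empirical second-moment matrix is within $C\sqrt{(r+x)/\tau}$ of its mean in spectral norm, with probability at least $1-2e^{-x}$ \cite[Ch.~4]{Ver18}.
\item[(F3)] If $W_i$ are independent positive semidefinite $p\times p$ matrices with $\|W_i\|\le a$, then $\|\sum W_i\|\le e^2\|\sum\E W_i\|+ax$ with probability at least $1-pe^{-x}$ \cite[Thm.~1.1]{Tro12}.
\item[(F4)] The average of $\tau$ independent copies of $U\ge0$ is below $\E U/2$ with probability at most $\exp(-\tau(\E U)^2/(8\E U^2))$ \cite{Mau03}.
\item[(F5)] A standard Gaussian $\bar\tau\times m$ matrix with $m\le\bar\tau$ has norm at most $4\sqrt{\bar\tau}$ with probability at least $1-e^{-2\bar\tau}$. Two centered jointly Gaussian variables with correlation $\varrho$ have the same sign with probability $\frac12+\frac1\pi\arcsin\varrho$.
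\end{itemize}

\noindent\textbf{Comparison with \cite{TAPG26}.} That work assumes $\|\phi_\B\|\le\bar\phi$, $\|J_\B\|\le\bar J$, $\|\h_i^\star\|\le H$, a Lipschitz Jacobian, and feature covariance at least $\mu_1I$ near $\Bs$. These give Assumption~\ref{as:reg}(i) and (ii). For $e=(\h-\h_i^\star)\phi_\B+\h_i^\star(\phi_\B-\phi_{\Bs})$, they also give
\[
\sup\|e\|\le C(\|\h-\h_i^\star\|_F+\rho)\le C(\|e\|_i+\rho).
\]
This implies (iii) with $\varsigma=\rho$, after enlarging $A$.

That work further assumes that the honest average of $\|\h_i^\star J_{\Bs}\Delta\|_i^2$ is at least $\mu_3\|\Delta\|^2$, with $\mu_3\ge4L_3H\bar J\bar\phi/\mu_1$. Here $L_3$ is the Lipschitz constant of the representation gradient in the heads. Differentiating that gradient at $\h_i^\star$ gives $2|\ip{\h_i^\star J_{\Bs}\Delta,\mathbf u\phi_{\Bs}}_i|\le L_3\|\mathbf u\|\|\Delta\|$. The minimizer $\mathbf u$ in the definition of $\Q_i$ has norm at most $H\bar J\bar\phi\|\Delta\|/\mu_1$. Hence
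\[
\Delta^\top\Q_i\Delta=\|\h_i^\star J_{\Bs}\Delta\|_i^2+\ip{\h_i^\star J_{\Bs}\Delta,\mathbf u\phi_{\Bs}}_i\ge\|\h_i^\star J_{\Bs}\Delta\|_i^2-\tfrac{\mu_3}8\|\Delta\|^2 ,
\]
and Assumption~\ref{as:curv} holds with $\mu=7\mu_3/8$.

\section{Proof Roadmap}\label{app:roadmap}

\noindent\textbf{Upper bound.} We first write each honest gradient as $\Q_i(\B-\Bs)/L$, plus a small bias, plus noise that is spectrally small across clients (Lemma~\ref{lem:grad}). This gives Lemma~\ref{lem:step}. A walk driven by honest clients then ends close to $\Bs$ (Lemma~\ref{lem:walk}). The random shifts send all points close to $\Bs$ to the same child, so an accurate path survives every pruning step (Lemma~\ref{lem:search}). Validation finishes the proof.

\medskip\noindent\textbf{Lower bound.} The parameter $\Bs$ encodes an LPN secret. \emph{Label clients} hold LPN samples and cannot predict well without breaking LPN. Honest \emph{key clients} reveal the secret block by block, which supplies the curvature. The adversaries act as key clients for every wrong value of every block. The combined key data then do not depend on the secret, so the reduction can generate them.

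\section{Nonlinear Representation Learning}\label{app:stat}

Assumption~\ref{as:reg} implies $\mu\le C$, so we may assume $\rho\le1/2$. Fix $\B\in\cN$, and put $\Delta:=\B-\Bs$ and $a:=\sigma+\|\Delta\|$. Then $\|\Delta\|\le1$.

For an honest client $i$, let $\Pi_\B$ be the orthogonal projection in $L^2(\mathsf D_i;\R^q)$ onto $\{\mathbf u\phi_\B:\mathbf u\in\R^{q\times r}\}$. Define the population head $\bar\h$ by $\bar\h\phi_\B=\Pi_\B\h_i^\star\phi_{\Bs}$, and write $e_\h:=\h\phi_\B-\h_i^\star\phi_{\Bs}$.

\begin{lemma}[Head recovery]\label{lem:head}
We have $\|\bar\h-\h_i^\star\|_F\le C\|\Delta\|$ and, for every $\h$,
\begin{equation}\label{eq:psi}
\big\|\,\|e_\h(X)\|\,\big\|_{\psi_2}\le C(\|\h-\bar\h\|_F+\|\Delta\|).
\end{equation}
If $\tau\ge Crqx$, then $\|\widehat\h_i-\bar\h\|_F\le Ca\sqrt{rqx/\tau}$ with probability at least $1-4rqe^{-x}$.
\end{lemma}

\begin{proof}
Since $\phi_\B-\phi_{\Bs}=\int_0^1J_{\Bs+t\Delta}\Delta\,dt$, the variable $\|\phi_\B-\phi_{\Bs}\|$ has $\psi_2$-norm at most $A\|\Delta\|$. We have $(\bar\h-\h_i^\star)\phi_\B=\Pi_\B\h_i^\star(\phi_{\Bs}-\phi_\B)$ and $\|\mathbf u\phi_\B\|_i^2\ge\|\mathbf u\|_F^2/A$. The first claim follows.

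The triangle inequality in $\psi_1$, applied over the rows of $\mathbf u$, shows that $\|\mathbf u\phi_\B\|$ has $\psi_2$-norm at most $A\|\mathbf u\|_F$. Now \eqref{eq:psi} follows from $e_\h=(\h-\h_i^\star)\phi_\B+\h_i^\star(\phi_\B-\phi_{\Bs})$.

By (F2), the empirical feature covariance satisfies $\widehat\Sigma\succeq I/(2A)$ with probability at least $1-2e^{-x}$. The normal equations then give
\[
\widehat\h_i-\bar\h=\Big[\frac1\tau\sum(V-e_{\bar\h}(X))\phi_\B(X)^\top\Big]\widehat\Sigma^{-1}.
\]
Each entry of each summand is centered and has $\psi_1$-norm at most $Ca$. Apply (F1) to the $rq$ entries.
\end{proof}

\begin{lemma}[Gradient decomposition]\label{lem:grad}
Let $\nu^2:=\eta/d$. In the setting of Lemma~\ref{lem:step}, with probability at least $1-\eta$ we can write $g_i=\Q_i\Delta/L+\beta_i+\xi_i$ for all $i\in\cH$, where
\[
\|\beta_i\|\le\frac{\|\Delta\|}{8K},\qquad\frac1{|\cH|}\sum_{i\in\cH}\xi_i\xi_i^\top\preceq\nu^2R^2I .
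\]
\end{lemma}

\begin{proof}
Let $x:=\log(10nprq/\eta)\le C\ell$. We have $\nu^{-2}\le CS^6k^3/\alpha$ and $\log(10SM)\le Ck\ell$. Since $\rho_{S-1}>\varepsilon$, it follows that $b_{S-1}\ge\varepsilon/(CSk\ell)$. Moreover, $a^2\le2\min\{R,1\}^2(1+\sigma^2/b_{S-1}^2)$. Thus \eqref{eq:burn} gives
\begin{equation}\label{eq:small}
\frac{a^2x^2}{\tau}\Big(rq+\frac p{|\cH|}\Big)\le c\,\nu^2\min\{R,1\}^2 ,
\end{equation}
with $c$ as small as we wish. Condition on the head batches, and assume that the event of Lemma~\ref{lem:head} holds for all honest clients. Then $\epsilon_i:=\|\widehat\h_i-\bar\h\|_F\le\min\{1,a,c\nu R\}$.

\emph{The mean.} Let $m_i$ be the conditional mean of $g_i$. For a unit vector $u$,
\[
L\ip{m_i,u}=\ip{\widehat\h_iJ_\B u,\,e_{\widehat\h_i}}_i,\qquad
\ip{\Q_i\Delta,u}=\ip{\h_i^\star J_{\Bs}u,\,(I-\Pi_{\Bs})\h_i^\star J_{\Bs}\Delta}_i .
\]
The first arguments of the two $L^2$ inner products have norm at most $C$ and differ by at most $C(\epsilon_i+\|\Delta\|)$. To compare the second arguments, write
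\[
e_{\widehat\h_i}=(\widehat\h_i-\bar\h)\phi_\B+(I-\Pi_\B)\h_i^\star(\phi_\B-\phi_{\Bs}).
\]
Assumption~\ref{as:reg}(ii) gives $\|\phi_\B-\phi_{\Bs}-J_{\Bs}\Delta\|_i\le A\|\Delta\|^2$. Also,
\[
\|(I-\Pi_\B)\mathbf u\phi_{\Bs}\|_i\le\|\mathbf u(\phi_{\Bs}-\phi_\B)\|_i\le C\|\Delta\|\,\|\mathbf u\phi_{\Bs}\|_i ,
\]
and the same holds with $\B$ and $\Bs$ exchanged. The identity $\Pi_\B-\Pi_{\Bs}=\Pi_\B(I-\Pi_{\Bs})-(I-\Pi_\B)\Pi_{\Bs}$ then gives $\|\Pi_\B-\Pi_{\Bs}\|\le C\|\Delta\|$. So the second arguments differ by at most $C(\epsilon_i+\|\Delta\|^2)$. As $\|(I-\Pi_{\Bs})\h_i^\star J_{\Bs}\Delta\|_i\le C\|\Delta\|$, we obtain
\[
\|Lm_i-\Q_i\Delta\|\le C(\epsilon_i+\|\Delta\|^2).
\]
Since $\|\Delta\|\le2\rho\le2c\mu$, we can split $m_i-\Q_i\Delta/L=\beta_i+\xi_i'$ with $\|\beta_i\|\le\|\Delta\|/(8K)$ and $\|\xi_i'\|\le\nu R/2$.

\emph{The fluctuation.} The vectors $\xi_i'':=g_i-m_i$ are conditionally independent and centered. By \eqref{eq:psi} and Assumptions~\ref{as:noise} and \ref{as:reg}(ii), every unit marginal of $J_\B^\top\widehat\h_i^\top(e_{\widehat\h_i}-V)/L$ has $\psi_1$-norm at most $Ca$. Thus $\E\xi_i''\xi_i''^\top\preceq Ca^2I/\tau$. Applying (F1) to each coordinate gives $\|\xi_i''\|^2\le Ca^2px/\tau$ for all $i\in\cH$, except with probability $2npe^{-x}$.

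Apply (F3) to the matrices $\xi_i''\xi_i''^\top$, each replaced by zero if it violates this bound. By \eqref{eq:small},
\[
\Big\|\frac1{|\cH|}\sum_{i\in\cH}\xi_i''\xi_i''^\top\Big\|\le\frac{Ca^2}\tau\Big(1+\frac{px^2}{|\cH|}\Big)\le\frac{\nu^2R^2}4 .
\]
Take $\xi_i:=\xi_i'+\xi_i''$. The total failure probability is at most $(4nrq+2np+p)e^{-x}\le\eta$.
\end{proof}

\section{Convergence Analysis}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Work on the event of Lemma~\ref{lem:grad}, and rescale so that $R=1$. A bar denotes an average over $\cH$. Put $a_i:=\Q_i\Delta/L+\beta_i$, so that $\|a_i\|\le2$. Note that $\nu\le\eta$. We first show that
\begin{equation}\label{eq:denoise}
\|P\bar g-\bar a\|\le7\eta,\qquad\frac1{|\cH|}\sum_{i\in\cH}\|P\xi_i\|^2\le\eta .
\end{equation}
The second bound holds because $P$ has rank at most $d$ and $d\nu^2=\eta$. For the first, $\|\bar g-\bar a\|\le\nu$, so it suffices to show $\|(I-P)\bar g\|\le6\eta$. We may assume $d<p$.

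Let $z:=\frac1{|\cH|}\sum_{i\in\cH}(1-w_i)$. Suppose we raise all honest weights to $1$. Since $g_ig_i^\top\preceq2a_ia_i^\top+2\xi_i\xi_i^\top$, the first term of \eqref{eq:kyfan} grows by at most $(8z+2d\nu^2)|\cH|$. The second term falls by $10z|\cH|$. Near-optimality of $w$ gives $2z|\cH|\le2\eta|\cH|+2\eta$, so $z\le2\eta$.

Comparing with $w=0$ gives $\Psi(w)\le11n$. Hence every unit vector $u$ with $Pu=0$ satisfies $\sum_iw_i\ip{g_i,u}^2\le11n/d$. Write $g_i=w_ig_i+(1-w_i)a_i+(1-w_i)\xi_i$. By the Cauchy--Schwarz inequality,
\[
|\ip{\bar g,u}|\le\sqrt{\frac{11n}{d|\cH|}}+2z+\nu\le6\eta .
\]
This proves \eqref{eq:denoise}.

Let $Q:=\Delta^\top\bar\Q\Delta/L\ge\|\Delta\|^2/K$. Using $\Q_i^2\preceq L\Q_i$ and \eqref{eq:denoise}, we get
\[
\ip{P\bar g,\Delta}\ge Q-\frac{\|\Delta\|^2}{8K}-7\eta,\qquad
\frac1{|\cH|}\sum_{i\in\cH}\|Pg_i\|^2\le2Q+\frac{\|\Delta\|^2}{16K^2}+4\eta .
\]
Therefore
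\[
\frac1{|\cH|}\sum_{i\in\cH}\big\|\Delta-\tfrac12Pg_i\big\|^2\le\|\Delta\|^2-\frac Q2+\frac{9\|\Delta\|^2}{64K}+8\eta\le\Big(1-\frac1{4K}\Big)\|\Delta\|^2+8\eta .
\]
Projection onto $\cN$ does not increase the distance to $\Bs$.
\end{proof}

\begin{lemma}[Honest walks]\label{lem:walk}
Consider a walk from a node $v$ of depth $j<S$ with $\|\B_v-\Bs\|\le\rho_j$. Suppose that the client drawn in each round is uniform on $\cH$, given everything up to and including that round's messages. Then the walk ends within $b_j$ of $\Bs$ with probability at least $1-1/(5S^2)$.
\end{lemma}

\begin{proof}
We first check that $R_{j,k}=b_j$. This holds if $k\ge8K\log(320S^2\log(10SM))$. With $W:=2KS\log(e/\alpha)\ge2$, the argument of the outer logarithm is at most an absolute constant times $C_0W^5$. Since $k\ge C_0K\log W$, a large $C_0$ suffices.

Let $\B_t$ be the position of the walk, and let $Z_t:=\|\B_t-\Bs\|^2/R_{j,t}^2$. Then $Z_0\le1/(16S^2)$. Define $\widetilde Z_t$ to follow $Z_t$ until one of two things happens. If $Z_t$ exceeds $1$, we freeze $\widetilde Z$ at that value. If instead the event of Lemma~\ref{lem:step} fails at the current position, we set $\widetilde Z$ to $0$ from then on. The second case has probability at most $k\eta$.

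Since $R_{j,t+1}^2\ge(1-\frac1{4K})R_{j,t}^2$, Lemma~\ref{lem:step} gives $\E\widetilde Z_{t+1}\le\E\widetilde Z_t+11\eta$. By Markov's inequality,
\[
\mathbb P(Z_k>1)\le\E\widetilde Z_k+k\eta\le\frac1{16S^2}+12k\eta\le\frac1{5S^2}.\qedhere
\]
\end{proof}

\begin{lemma}[One search]\label{lem:search}
Conditionally on the past, with probability at least $1/2$ a search ends with a leaf within $\varepsilon$ of $\Bs$.
\end{lemma}

\begin{proof}
Call a path $v_0,\dots,v_s$ from the root \emph{correct} if it has two properties:
\begin{itemize}
\item $\|\B_{v_j}-\Bs\|\le\rho_j$ for all $j\le s$;
\item for $j<s$ and every $\B$ within $b_j$ of $\Bs$, the node $v_{j+1}$ is the unique child $u$ of $v_j$ that minimizes $\|\B-\B_u\|-\zeta_u$.
\end{itemize}
Deleting other nodes preserves both properties. The root alone is a correct path. Suppose a correct path of depth $s$ is present at the start of stage $s$. We show that one of depth $s+1$ is present at its end, except with probability $1/(2S)$.

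Condition on which of the $Mk$ draws of this stage land in $\cH$. Except with probability $(1-\alpha^k)^M\le1/(10S)$, some committee has only honest draws. Let $\omega^\star$ be the first such committee. Under the conditioning, its draws are uniform on $\cH$ and independent of all earlier messages, and the batches keep their distribution. By Lemma~\ref{lem:walk} and a union bound, except with probability $1/(5S)$,
\begin{equation}\label{eq:land}
\|\B(v_j,\omega^\star)-\Bs\|\le b_j\qquad\text{for all }j\le s .
\end{equation}

The shifts of the children of $v_s$ are drawn after their locations are fixed. Let $v_{s+1}$ be the child $u$ that minimizes $\|\Bs-\B_u\|-\zeta_u$. Given the other shifts, a child $u$ wins exactly when $\zeta_u$ exceeds some threshold $t$. It wins by more than $2b_s$ when $\zeta_u>t+2b_s$. For an exponential variable of mean $20Sb_s$, the second probability is at least $e^{-1/(10S)}$ times the first. Summing over $u$, the winning margin exceeds $2b_s$ except with probability $1/(10S)$. In that case, by the triangle inequality, $v_{s+1}$ also wins at every point within $b_s$ of $\Bs$.

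Except with a further probability $1/(10S)$, all $M$ shifts are at most $\rho_s/4$. Comparing $v_{s+1}$ with the child located at $\B(v_s,\omega^\star)$ then gives
\[
\|\B_{v_{s+1}}-\Bs\|\le b_s+\rho_s/4\le\rho_{s+1}.
\]
So the extended path is correct. By \eqref{eq:land} it is the route of $\omega^\star$, and it survives the pruning.

The four failure probabilities sum to $1/(2S)$. A union bound over the stages, together with $\rho_S\le\varepsilon$, completes the proof.
\end{proof}

\section{Bound on the Prediction Error}\label{app:select}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
After pruning, each level of the tree has at most $M$ nodes. So each round has at most $SM^2$ walks. A search takes $Sk$ rounds, and \eqref{eq:kyfan} can be minimized to the stated accuracy in polynomial time.

Let $M'\le M\lceil\log_2(2/\delta)\rceil$ be the number of candidates. All of them lie in $\cN$. By Lemma~\ref{lem:search}, except with probability $\delta/2$, one candidate $j^\star$ is within $\varepsilon$ of $\Bs$. Put $x:=\log(20nrqM'/\delta)\le Ck\ell$. By \eqref{eq:burn},
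\[
\tau\ge Crqx\big(1+(\sigma^2+\varsigma^2)/\varepsilon^2\big).
\]

Fix an honest client $i$. Let $e_j$ be the difference between its $j$-th fitted predictor and $\h_i^\star\phi_{\Bs}$. Let $\|\cdot\|_\tau$ and $\ip{\cdot,\cdot}_\tau$ be the empirical norm and inner product on its validation batch. The following statements hold together, except with probability $\delta/(2n)$.
\begin{itemize}
\item $\|e_{j^\star}\|_\tau\le C\varepsilon$. This follows from Lemma~\ref{lem:head}, \eqref{eq:psi} and (F1).
\item $|\ip{V,e_j}_\tau|\le\sigma\sqrt{2x/\tau}\,\|e_j\|_\tau\le\varepsilon\|e_j\|_\tau$ for all $j$. This follows from Assumption~\ref{as:noise}, conditionally on the covariates.
\item $\|e_j\|_\tau^2\ge\|e_j\|_i^2/2$ for all $j$ with $\|e_j\|_i\ge\varepsilon$. By (F4) and Assumption~\ref{as:reg}(iii), each such $j$ fails with probability at most $\exp(-\tau/(8A(1+\varsigma^2/\varepsilon^2)))\le e^{-x}$.
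\end{itemize}
The selected index $j$ has validation loss no larger than that of $j^\star$. Therefore
\[
\|e_j\|_\tau^2-\|e_{j^\star}\|_\tau^2\le2\ip{V,e_j-e_{j^\star}}_\tau\le2\varepsilon(\|e_j\|_\tau+\|e_{j^\star}\|_\tau).
\]
It follows that $\|e_j\|_\tau\le\|e_{j^\star}\|_\tau+2\varepsilon\le C\varepsilon$, and the third statement gives $\cE_i\le C\varepsilon^2$. A union bound over $\cH$ finishes the proof.
\end{proof}

\section{Proof of the Computational Lower Bound}\label{app:lower}

Throughout, $o(1)$ refers to $N\to\infty$. We describe the reduction with real numbers. As usual, the learner receives them rounded to polynomially many bits, and the rounded values can be sampled with negligible statistical error. All true heads equal $1$. We set $\theta:=\rho/(2\sqrt N)$ and $\chi(a):=(-1)^{\ip{a,s}}$.

\subsection{The Clients and the Distinguisher}

Put $n_0:=n-f$, $\kappa_0:=\min\{\kappa,1\}$ and $n_1:=\lfloor f/(G2^w)\rfloor$. By \eqref{eq:N}, $f/2^w$ lies between $n_0\kappa_0/2$ and $n_0\kappa_0$. Since $n_0\ge K$, we get $n_1\ge1$ and
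\[
n_0\kappa_0/4\le Gn_1\le n_0\kappa_0 .
\]
Split $[N]$ into $G$ blocks of length $w$, and let $s^j$ be the $j$-th block of the secret. For each $j\in[G]$ and each $v\in\{0,1\}^w$, we create $n_1$ \emph{key clients} of type $(j,v)$. Their data will depend on $(j,v)$ only. We also create $n_0$ \emph{label clients} from the LPN samples. All remaining clients hold zeros.

Call a client \emph{valid} if it holds i.i.d.\ samples from the model, with Assumptions~\ref{as:noise} and \ref{as:reg} satisfied and $\Q_i\preceq3I$. For each family we will verify three properties. The first two concern the planted case and hold up to total variation $o(1)$.

\begin{itemize}
\item[(P1)] The key clients of type $(j,s^j)$ are valid. So are all but $n_0\kappa_0/100$ of the label clients.
\item[(P2)] The key curvatures satisfy $\sum_{j\le G}\Q_{(j,s^j)}\succeq I/8$.
\item[(P3)] For each label client $i$, the reduction can draw a fresh covariate $X_i$, with first coordinate $x_{0,i}$, and a test sign $t_i$. In the null case, the $t_i$ are i.i.d.\ uniform, independent of the learner's input and of the $X_i$. In the planted case, there are a number $\lambda>0$ and variables $\xi_i$, each either $\pm1$-valued or standard normal, such that $\phi_{\Bs}(X_i)=x_{0,i}+\lambda\xi_i$ for the label clients in (P1). Given $s$, the events $\{t_i=\sign\xi_i\}$ are independent and have probability at least $0.61$.
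\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, given (P1)--(P3)]
Run the learner for $\mathsf t$ steps. Answer ``planted'' if $t_i=\sign(F_i(X_i)-x_{0,i})$ for at least $0.55n_0$ label clients. A zero or missing value counts as $+1$. In the null case this count is $\mathrm{Bin}(n_0,1/2)$, so we answer ``planted'' with probability $o(1)$.

In the planted case, let $\cH$ consist of the valid clients listed in (P1). Then $n_0\le|\cH|\le2n_0$. By (P2), the average curvature is at least
\[
\frac{n_1}{16n_0}\ge\frac{\kappa_0}{64G}\ge\frac3K .
\]
So the instance satisfies all three assumptions. In both families we will have $\epsilon\le10^{-7}\lambda^2$ for a small absolute constant $c$. Hence, with probability at least $1/2-o(1)$,
\[
\sum_{i\in\cH}\cE_i\le2\cdot10^{-7}\lambda^2n_0 .
\]
Condition on such predictors. For an honest label client, $\sign(F_i(X_i)-x_{0,i})\ne\sign\xi_i$ requires either $|\xi_i|\le0.01$ or a prediction that is off by at least $0.01\lambda$. This has probability at most $0.008+10^4\cE_i/\lambda^2$. These events are independent, and their expected number is at most $0.01n_0$. So at most $0.02n_0$ of them occur, with probability $1-o(1)$.

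By (P3), $t_i=\sign\xi_i$ for at least $0.6n_0$ label clients, with probability $1-o(1)$. At most $0.01n_0$ label clients are not honest. The count is therefore at least $0.57n_0$ with probability at least $1/2-o(1)$, and the advantage exceeds $1/3$.
\end{proof}

To verify (P2), we will use the following inequality. For vectors $z$ and $z'$ with $\|z'\|\le1$,
\begin{equation}\label{eq:profile}
\min_{u\in\R}\big(u^2+\|z+uz'\|^2\big)=\|z\|^2-\frac{\ip{z,z'}^2}{1+\|z'\|^2}\ge\frac{\|z\|^2}2 .
\end{equation}

\subsection{The Nonlinear Family}

Let $\B^{(0)}:=0$ and $\Bs:=\theta s$. A covariate is $X=(x_0,z,a,\iota)$, where $x_0$ is an independent uniform sign. Define
\[
\phi_\B(X):=x_0+\ip{z,\B}+\iota\,\frac\sigma2\cos\big(\pi\ip{a,\B}/\theta\big).
\]
Since $\sigma=\theta^2/(5N)$, the gradient and the Hessian of the last term have norm at most $1$.

A key client $(j,v)$ has $a=0$ and $\iota=0$. Its vector $z$ consists of independent uniform signs on block $j$ and zeros elsewhere, and $Y=x_0+\theta\ip{z^j,v}$. A label client has $z=0$ and $\iota=1$. It turns each fresh LPN sample $(a,y)$ into the label $Y=x_0+\sigma y$. In the planted case, $Y-\phi_{\Bs}(X)=\sigma(y-\chi(a)/2)$. This is conditionally centered and has range $2\sigma$, so Assumption~\ref{as:noise} holds by Hoeffding's lemma.

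Parts (i) and (ii) of Assumption~\ref{as:reg} hold with an absolute constant; in particular, $x_0$ ensures $\E\phi_\B^2\ge1$. For (iii), on a key client $e$ is a Rademacher sum, so $\E e^4\le3(\E e^2)^2$. On a label client, $\E e^2\ge(\h-1)^2$ and $|e|\le2|\h-1|+\sigma$, so $\E e^4\le\E e^2\,(8\E e^2+2\sigma^2)$. For both kinds of client, $\Q_i\preceq I$. This proves (P1).

By \eqref{eq:profile}, $\Delta^\top\Q_{(j,s^j)}\Delta\ge\|\Delta^j\|^2/2$, which gives (P2). For (P3), build $X_i$ from a fresh sample $(a,y)$. Take $t_i:=y$, $\xi_i:=\chi(a)$ and $\lambda:=\sigma/2$.

\subsection{The Linear Gaussian Family}

Coordinates are indexed by the sets $T\subseteq[N]$ with $|T|\le D$, and $x_0$ is an independent standard normal variable. Every honest client will have a centered Gaussian vector $z$ with covariance at most $3I$, and noise $\mathrm N(0,\sigma^2)$. Assumptions~\ref{as:noise} and \ref{as:reg} then hold with an absolute constant and $\varsigma=0$, and $\Q_i\preceq3I$.

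\medskip\noindent\textbf{Key clients.} Define a matrix $U_s$ by $(U_sx)_\emptyset:=0$ and
\[
(U_sx)_T:=s_{\max T}\,x_{T\setminus\{\max T\}}\qquad(T\ne\emptyset).
\]
Each coordinate of $x$ is used at most $N$ times, so $\|\theta U_s\|\le\theta\sqrt N=\rho/2$. Hence $W_s:=I-\theta U_s$ has singular values in $[1/2,3/2]$. Set $\B^{(0)}:=e_\emptyset$ and $\Bs:=W_s^{-1}e_\emptyset$. Then
\[
\Bs_T=\theta^{|T|}\prod_{l\in T}s_l,\qquad\|\Bs-\B^{(0)}\|\le\rho .
\]

Consider the submatrix of $W_s$ formed by row $\emptyset$ and the rows $T$ with $\max T$ in block $j$. It depends on $s$ only through $s^j$. Let $W^{j,v}$ be this submatrix when $s^j=v$. For each sample, a key client $(j,v)$ draws a standard Gaussian vector $g$ indexed by these rows, and sets
\[
z=(W^{j,v})^\top g,\qquad Y=x_0+g_\emptyset+\mathrm N(0,\sigma^2).
\]
If $v=s^j$, then $W^{j,v}\Bs=e_\emptyset$. So $\ip{z,\Bs}=g_\emptyset$, and the client is valid. By \eqref{eq:profile},
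\[
\sum_j\Delta^\top\Q_{(j,s^j)}\Delta\ge\frac12\sum_j\|W^{j,s^j}\Delta\|^2\ge\frac12\|W_s\Delta\|^2\ge\frac{\|\Delta\|^2}8 .
\]
This is (P2).

\medskip\noindent\textbf{Parity as a linear function of $\Bs$.} Let $t_0:=\lfloor N/4-D/2\rfloor$, and define the polynomial
\[
\mathsf P(t):=(-1)^{t_0}\sum_{j=0}^D(-2)^j\binom{t-t_0}j=\sum_{j=0}^Dc_j\binom tj .
\]
By the binomial theorem, $\mathsf P(t)=(-1)^t$ for all integers $t\in[t_0,t_0+D]$. Since $D\le N$, we have $|\mathsf P(t)|\le2(6N)^D$ on $[0,D]$. The coefficient $c_j$ is the $j$-th finite difference of $\mathsf P$ at $0$, so $|c_j|\le2(12N)^D$. Set
\[
\beta:=\frac1{10\sqrt N},\qquad\lambda:=\frac{\beta\sigma}4\sqrt{\frac m{\bar\tau}},\qquad
\psi(a)_T:=\lambda\,c_{|T|}\,\theta^{-|T|}\prod_{l\in T}a_l .
\]
Note that $\lambda^2=\sigma^2m/(1600N\bar\tau)$. We have $\ip{\psi(a),\Bs}=\lambda\mathsf P(\ip{a,s})$. Using $p\le(N+1)^D$ and the condition on $\bar\tau$, we also have $\|\psi(a)\|\le\lambda(N^3/\rho)^D\le1$.

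Each label client receives $m$ LPN samples $(a_l,y_l)$. Call it \emph{typical} if $\mathsf P(\ip{a_l,s})=\chi(a_l)$ for all $l$. With probability $1-o(1)$, the weight $|s|$ of the secret is within $D/4$ of $N/2$. Given such an $s$, Hoeffding's inequality gives $|\ip{a_l,s}-|s|/2|\le D/4$, except with probability $2e^{-D^2/(8N)}\le2m^{-4.5}$. In that case $\ip{a_l,s}$ is within $3D/8$ of $N/4$, so it lies in $[t_0,t_0+D]$.

A client is therefore atypical with probability at most $2m^{-3.5}\le\kappa_0/N$. By Markov's inequality, at most $n_0\kappa_0/100$ clients are atypical, with probability $1-o(1)$.

\medskip\noindent\textbf{From noisy bits to Gaussians.} For each label client, draw a uniformly random set $\mathcal I\subseteq[m]$ of held-out indices. Let $\tilde y_l:=0$ for $l\in\mathcal I$, and $\tilde y_l:=y_l$ otherwise. In the planted case, $\E[\tilde y_l\mid a_l,s]=\chi(a_l)/4$.

Let $\varphi_\pm$ be the density of $\mathrm N(\pm\beta,1)$, and let $\bar\varphi:=(\varphi_++\varphi_-)/2$. Then $\varphi_\pm(u)=\bar\varphi(u)(1\pm\tanh\beta u)$. Let $\vartheta(u)$ be $4\tanh\beta u$ clipped to $[-1,1]$. Draw $u_l$ from $\bar\varphi(u)(1+\tilde y_l\vartheta(u))$, which is a density because $\vartheta$ is odd.

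Given $(a_l,s)$, the variable $u_l$ has density $\bar\varphi\,(1+\chi(a_l)\vartheta/4)$. This equals $\varphi_{\chi(a_l)}$ on $|u|\le1/(4\beta)$, so the two laws are within total variation $2e^{-2N}$. Summing over the $n_0m$ variables costs $o(1)$. We may thus treat $u=(u_l)_l$ as $\mathrm N(\beta\boldsymbol\chi,I_m)$, where $\boldsymbol\chi:=(\chi(a_l))_l$.

\medskip\noindent\textbf{Data of a label client.} Draw a standard Gaussian matrix $\Gamma\in\R^{\bar\tau\times m}$. Each row $g$ of $\Gamma$ gives the covariate $z=m^{-1/2}\sum_lg_l\psi(a_l)$, whose covariance is at most $I$. Let $\mathbf x_0$ collect the $\bar\tau$ values of $x_0$. The label vector is
\[
\mathbf Y:=\mathbf x_0+\frac\sigma{4\sqrt{\bar\tau}}\,\Gamma u+\mathrm N\Big(0,\ \sigma^2I-\frac{\sigma^2}{16\bar\tau}\Gamma\Gamma^\top\Big).
\]
By (F5), this covariance is positive semidefinite for all label clients, with probability $1-o(1)$. Integrating out $u$ gives
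\[
\mathbf Y=\mathbf x_0+\lambda m^{-1/2}\,\Gamma\boldsymbol\chi+\mathrm N(0,\sigma^2I).
\]
For a typical client, $\ip{z,\Bs}=\lambda m^{-1/2}\ip{g,\boldsymbol\chi}$. Its samples are therefore i.i.d.\ from the model, which proves (P1).

\medskip\noindent\textbf{The test.} Build $X_i$ from a fresh pair $(x_0,g)$. Put
\[
\xi_i:=m^{-1/2}\ip{g,\boldsymbol\chi},\qquad t_i:=\sign\sum_{l\in\mathcal I}g_ly_l ,
\]
with a fair coin if $\mathcal I$ is empty. In the null case, the held-out labels are uniform and were never used, so the $t_i$ are as (P3) requires. In the planted case, given the LPN samples and $\mathcal I$, the two linear forms in $g$ have correlation
\[
\frac{\sum_{l\in\mathcal I}y_l\chi(a_l)}{\sqrt{m|\mathcal I|}}\ \longrightarrow\ \frac1{2\sqrt2}\qquad\text{in probability}.
\]
By (F5), their signs agree with probability tending to $\frac12+\frac1\pi\arcsin\frac1{2\sqrt2}>0.614$. This proves (P3).

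Since $m\le2^D\le p$, all steps take time $\poly(n,p,\bar\tau,\log(2/\rho))$. The proof of Theorem~\ref{thm:lower} is complete.\qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

For (i), we have $S=O(\log p)$ and $k=O(K\log\log p)=O(\log p)$. Hence $M=\poly(p)$. The number of rounds and the first factor in the bound on $\tau$ in \eqref{eq:burn} are polylogarithmic.

For (ii), let $K\to\infty$, so that $N\asymp K$. Apply Theorem~\ref{thm:lower}(b) with $\sigma=1$, $\rho=c\mu$, $m=\lceil\exp(N^{1-\gamma})\rceil$ and $p\le n-f\le O(p)$. From $2^D\le p\le(N+1)^D$ we get $\log p=N^{1-\gamma/2+o(1)}$. For large $K$, this gives
\[
K\le(\log p)^{1+\gamma}\qquad\text{and}\qquad cm/N\ge\exp((\log p)^{1-\gamma}).
\]
Take $\bar\tau$ to be the smallest integer above both the learner's burn-in and $m(N^3/\rho)^{2D}$. A polynomial-time learner with the stated error would then distinguish LPN in time $\exp(N^{1-\gamma/2+o(1)})$, contrary to Conjecture~\ref{conj}.\qed

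\end{document}
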